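# Combining Exploration in Parameter and Action Space: The Minimax Complexity of Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration in parameter space pays for the number $d$ of policy parameters. Exploration in action space pays for the action dimension $p$ and the horizon $H$. We determine the best possible trade-off under the smoothness assumptions of Vemula, Sun and Bagnell (2019). Estimating the gradient of a deterministic policy to squared error $\epsilon$ takes $\tilde\Theta(\min\{d,pH\}^2/\epsilon^2)$ episodes. Improving a policy until its squared gradient norm is at most $\epsilon$ takes $\tilde O(\min\{d,pH\}^2/\epsilon^3)$ episodes, which is optimal up to logarithms once $\min\{d,pH\}\gtrsim\epsilon^{-1}\log(1/\epsilon)$. Neither classical gradient estimator attains the optimum: black-box search must pay $d^2$, and white action noise must pay nearly $p^2H^4$. Our algorithm instead learns a distribution of parameter noise that removes the bias of REINFORCE. It rests on a general result: stochastic gradients of surrogates that approximate a smooth function only in value suffice to estimate its gradient.

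## 1 Introduction

Model-free policy search improves a parameterized policy from sampled episodes, and it needs randomness to find a direction of improvement. Policy gradient methods such as REINFORCE (Williams, 1992) perturb the actions and map the result to parameters through the Jacobian of the policy. Black-box methods (Salimans et al., 2017; Mania et al., 2018) perturb the parameters and use only the total cost.

Vemula et al. (2019) analyzed one method of each kind. To reach $\|\nabla J(\theta)\|^2\le\epsilon$, their parameter space method uses $O(d^2/\epsilon^3)$ episodes and their action space method uses $O(p^2H^4/\epsilon^4)$. Minibatching improves the second bound to $O(p^2H^4/\epsilon^3)$, so the two cross at $d\approx pH^2$. A companion paper argues that the relevant comparison is between $d$ and $pH$ (Vemula et al., 2020). Upper bounds for two particular algorithms cannot decide the matter, so we ask: *how many episodes does policy search need when the learner may explore in any way at all?*

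Later work has left this question open. Kumar et al. (2020) study two-point action perturbations, and Montenegro et al. (2024) compare the two kinds of exploration under gradient domination. Both give upper bounds on sample complexity. Tang et al. (2020) combine the two estimators through control variates. Lower bounds are known for particular methods in LQR (Tu and Recht, 2019) and for optimizing stochastic policies (Paczolay et al., 2026; Cesani et al., 2026). In zeroth-order optimization, Xia and Yuan (2026) prove that the dimension and accuracy costs multiply when a sample can be evaluated repeatedly, in which case the dimension enters linearly. None of these works determines the price of the horizon in the present setting.

We show that this price is $H^2$. With smoothness constants equal to one, the numbers of episodes needed to estimate a gradient are as follows.

| Exploration | Episodes | Source |
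|---|---|---|
| Black-box, in parameter space | $\Theta(d^2/\epsilon^2)$ | Theorem 2 |
| White noise, in action space ($d\ge p$) | $\tilde\Theta(p^2H^4/\epsilon^2)$ | Theorem 3 |
| Unrestricted | $\tilde\Theta(\min\{d,pH\}^2/\epsilon^2)$ | Theorems 4 and 5 |

Our main contribution is the upper bound in the last row, and the resulting $\tilde O(\min\{d,pH\}^2/\epsilon^3)$ bound for policy search. By the second row, a better analysis of white-noise estimators cannot give it. Noise in all $H$ actions changes the expected cost only slightly, but it can change the gradient completely. We remove this bias by shifting and reshaping a Gaussian perturbation of the parameters.

In summary, the optimal crossover is at $d\approx pH$. Above it, our method uses action noise to carry the signal and parameter noise to correct the bias.

## 2 Problem Setup

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $\|x\|_A^2=x^\top Ax$, and $P_E$ for the orthogonal projection onto $E$. The notation $\tilde O$ and $\tilde\Theta$ hides polylogarithmic factors.

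### 2.1 Multi-step Control: Reinforcement Learning

An episode has states $s_t$ and actions $a_t\in\mathbb R^p$ for $t=0,\dots,H-1$. Costs are nonnegative and may be random. The total cost $R$ of every trajectory is at most $1$. A deterministic policy $\pi(\theta,\cdot)$ has parameters $\theta\in\mathbb R^d$, expected total cost $J(\theta)$, and state-action value functions $Q^t_\theta\in[0,1]$. Following Vemula et al. (2019), we assume:

1. $J$ is $L$-smooth.
2. $Q^t_\theta(s,\cdot)$ is $U$-smooth for all $\theta,t,s$.
3. $\pi(\cdot,s)$ is differentiable and $K$-Lipschitz for all $s$.

Their Lipschitz assumptions on $J$ and $Q$ follow from smoothness and boundedness. We take $\epsilon\le\min\{L,UK^2H^2\}$, since $\|\nabla J\|^2$ never exceeds twice this value.

The learner knows these constants and the policy class, including the Jacobian $\Psi_t=\nabla_\theta\pi(\theta,s_t)\in\mathbb R^{d\times p}$. It observes states and costs and may choose actions by any adaptive randomized rule. We count episodes for two tasks.

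- **Gradient estimation.** Given $\theta$, return $\hat g$ with $\mathbb E\|\hat g-\nabla J(\theta)\|^2\le\epsilon$.
- **Policy search.** Given $\theta_1$, return $\hat\theta$ such that, with probability at least $2/3$, both $\|\nabla J(\hat\theta)\|^2\le\epsilon$ and $J(\hat\theta)\le J(\theta_1)$.

The last condition prevents the learner from answering with a plateau of worse policies. Our lower bound for policy search uses it.

### 2.2 Gradient Estimation from Surrogates

Let $J:\mathbb R^d\to\mathbb R$ be any $L$-smooth function. A *surrogate oracle with constant $V$* provides, for every $\omega>0$, a differentiable Lipschitz function $F_\omega$ and fresh random vectors $G_\omega(\theta)$ such that, for all $\theta$ and all $q\ge2$,

$$|F_\omega(\theta)-J(\theta)|\le\omega,\qquad \mathbb E\,G_\omega(\theta)=\nabla F_\omega(\theta),\qquad \big(\mathbb E\|G_\omega(\theta)\|^q\big)^{2/q}\le \frac{qV}{\omega}. \tag{1}$$

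We assume neither that $F_\omega$ is smooth nor that $\nabla F_\omega$ is close to $\nabla J$.

## 3 Gradient Estimation from Surrogates

### 3.1 Calibration

At $\omega\approx\epsilon/L$, an average of $LV/\epsilon^2$ oracle calls has variance $O(\epsilon)$. Its bias is uncontrolled, because a staircase can approximate a linear function while being flat almost everywhere. Gaussian smoothing in dimension $k$ bounds the squared bias by $O(Lk\omega)$. Using only this bound forces $\omega\approx\epsilon/(Lk)$ and multiplies the cost by $k$.

We start from that accurate but noisy level and repeatedly double $\omega$. Suppose we can sample vectors with mean $u\approx\nabla J(\theta)$. Then $x\mapsto F_\omega(\theta+x)-\langle u,x\rangle$ is nearly constant around the origin. Gradient ascent on it must therefore spend most of its time where $\nabla F_\omega\approx u$. Querying there gives a new sampler with about the same bias and half the variance bound. The ascent needs only samples with mean $u$, and never an accurate estimate of $u$.

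Since $F_\omega$ is not smooth, the usual second-order term of stochastic gradient ascent is uncontrolled. We cancel it by maintaining a Gaussian query distribution and subtracting the variance of each step from its covariance. Each update is then, on average and up to truncation, a linear tilt of that Gaussian. This uses up covariance in some directions, but in fewer than half of them, and we recurse on those.

Linear tilts come from stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Geometric ladders of oracles come from multilevel Monte Carlo (Giles, 2008; Asi et al., 2021). That method needs coupled levels whose differences have small variance, and (1) provides no such coupling.

Let $E_0\subseteq\mathbb R^d$ be a subspace of dimension $k_0\ge1$. Set

$$\Lambda=\lceil\log_2k_0\rceil+1,\qquad \gamma=\frac{\epsilon}{67\Lambda^2},\qquad n=800q^2\Big\lceil k_0+\frac{\Lambda LV}{\gamma^2}\Big\rceil,\qquad B=2\sqrt q,$$

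where $q\ge2$ is the least integer for which $e^q\ge2n$. With $\varphi$ the standard normal density, let $\nu$ be the law with density

$$\Big(1+\frac zB\,\mathbf 1\{|z|\le B\}\Big)\varphi(z).$$

For a current subspace $E$ of dimension $k$ and a level $\ell\in\{0,\dots,\Lambda\}$, define

$$\omega_\ell=\frac{2^{\ell-\Lambda}\gamma}{4L},\qquad c_\ell=\frac{\omega_\ell}{Lk},\qquad \alpha_\ell=\frac{\omega_\ell}{\gamma n},\qquad \Gamma_\ell=7\sqrt{qV/\omega_\ell}.$$

The routine $\mathrm{Sample}(\ell,m,A)$ draws $x\sim N(m,c_\ell A)$ in $E$ and returns $P_EG_{\omega_\ell}(\theta+x)$.

**Algorithm 1: Calibrated Gradient Estimation**

Initialize $E=E_0$ and $\hat g=0$. While $E\ne\{0\}$, perform the following round.

1. Set $m=0$ and $A=I_E$.
2. For $\ell=1,\dots,\Lambda$:
   - Store $(m^-,A^-)=(m,A)$. Reset $m=0$ and keep $A$.
   - Draw $N$ uniformly from $\{0,\dots,n-1\}$ and repeat $N$ times:
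     - Set $g=\mathrm{Sample}(\ell,m,A)-\mathrm{Sample}(\ell-1,m^-,A^-)$. If $\|g\|>\Gamma_\ell$, set $g=0$.
     - Set $v=B\alpha_\ell Ag$ and draw $\zeta\sim\nu$.
     - Update $m\leftarrow m+\zeta v$ and $A\leftarrow A-vv^\top/c_\ell$.
3. Let $E^+$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$.
4. Average $n$ calls to $\mathrm{Sample}(\Lambda,m,A)$, project onto $E^+$, and add the result to $\hat g$.
5. Replace $E$ by the orthogonal complement of $E^+$ in $E$.

### 3.2 Analysis

**Theorem 1.** *Let $J$ be $L$-smooth with a surrogate oracle of constant $V$. Algorithm 1 makes $\tilde O(k_0+LV/\epsilon^2)$ oracle calls and returns $\hat g$ with*

$$\mathbb E\|\hat g-P_{E_0}\nabla J(\theta)\|^2\le\epsilon .$$

Apart from the additive $k_0$ and logarithms, this is the cost of averaging at $\omega=\epsilon/L$ as though there were no bias. The computation is polynomial in $d$ and the number of calls.

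## 4 Reinforcement Learning

We first determine what each classical estimator can do, and then combine the two kinds of noise.

### 4.1 Exploration in Parameter Space

A *black-box* estimator submits parameter vectors and observes total costs. It has no access to the policy class or to trajectories.

**Theorem 2.** *Black-box gradient estimation is possible with $O(L^2d^2/\epsilon^2)$ episodes. If $L=U=K=1$ and $\epsilon$ is below an absolute constant, every black-box estimator needs $\Omega(d^2/\epsilon^2)$ episodes, for all $p$ and $H$.*

The upper bound is standard (Flaxman et al., 2005; Vemula et al., 2019). The lower bound uses a nonlinear policy class.

### 4.2 Exploration in Action Space

An estimator of $\nabla J(\theta)$ uses *white action noise* if each episode has the following form. It chooses vectors $\xi_0,\dots,\xi_{H-1}$, possibly at random and using earlier episodes. It then plays $a_t=\pi(\theta,s_t)\pm\xi_t$ with independent fair signs. The data may be processed in any way.

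This class includes Gaussian REINFORCE and the single-step perturbation of Vemula et al. (2019). At perturbation radius $\delta$, they bound the bias of the latter by $KUH\delta$ and its variance by $O(K^2p^2H^2/\delta^2)$. Averaging gives $O(p^2H^4/\epsilon^2)$ episodes, and the fourth power is necessary for the whole class.

**Theorem 3.** *Let $L=U=K=1$ and $d\ge p$, and let $\epsilon$ be below an absolute constant. Every estimator that uses white action noise needs $\Omega\big(p^2H^4/(\epsilon^2\log^2 2H)\big)$ episodes.*

### 4.3 Exploration in Both Spaces

Play $a_t=\pi(\theta,s_t)+\delta\xi_t$ with independent $\xi_t\sim N(0,I_p)$ and $\delta^2=\omega/(UpH)$. Let $F_\omega(\theta)$ be the expected total cost, and let

$$G_\omega(\theta)=\frac R\delta\sum_{t=0}^{H-1}\Psi_t\xi_t \tag{2}$$

be the REINFORCE estimate. This is a surrogate oracle with $V=UK^2p^2H^2$. To keep the additive term in Theorem 1 independent of $d$, we first restrict to the span of a few Jacobians.

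**Algorithm 2: Calibrated REINFORCE**

1. Run $\pi(\theta,\cdot)$ for $n_0=\lceil4UK^2H^2/\epsilon\rceil$ episodes. In each, record $\Psi_t$ at a uniformly random time.
2. Let $E_0$ be the span of the recorded columns. If $E_0=\{0\}$, return $0$.
3. Run Algorithm 1 on $E_0$ with oracle (2) and accuracy $\epsilon/2$.

Define the effective dimension

$$D=\min\big\{d,\ pHK\sqrt{U/L}\big\}.$$

We use the estimator of Theorem 2 when $D=d$, and Algorithm 2 otherwise.

**Theorem 4.** *Under Assumptions 1–3, gradient estimation is possible with $\tilde O(L^2D^2/\epsilon^2)$ episodes, and policy search is possible with $\tilde O(L^3D^2/\epsilon^3)$ episodes.*

When $D<d$, these bounds do not depend on $d$, even logarithmically. The policy may be nonlinear, and its Jacobian need not be Lipschitz. The state distribution may change arbitrarily under exploration.

### 4.4 Arbitrary Exploration

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds whenever $UK^2\le L\le UK^2H^2$ and $\epsilon\le cL$. It holds even for linear policies and known deterministic transitions.*

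*(a) Every algorithm for gradient estimation needs $cL^2D^2/\epsilon^2$ episodes.*

*(b) If $D\ge C(L/\epsilon)\log(L/\epsilon)$, every algorithm for policy search needs $cL^3D^2/\epsilon^3$ episodes.*

In this range, Theorems 4 and 5 match in all seven parameters up to logarithms. Other fixed values of $L,U,K$ reduce to this range by decreasing $L$ or $U$. So for any fixed constants, the dependence on the dimensions and the horizon is $\min\{d,pH\}^2$.

Part (b) uses the hidden-chain method of Carmon et al. (2020) and Arjevani et al. (2023). As in Xia and Yuan (2026), the chain is paired with a workspace in which every stage requires estimating a new direction. The quadratic cost of a stage comes from a coordinate-flipping argument like that of Shamir (2013).

## 5 Conclusion

Under the assumptions of Vemula et al. (2019), the complexity of policy search is governed by the smaller of two numbers: the parameters in the policy and the action coordinates in an episode. Black-box search is minimax optimal when $d\le pH$. For larger $d$, calibrated REINFORCE is optimal up to logarithms. When $d\ge pH^2$, it improves on both classical estimators by a factor of nearly $H^2$.

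The lower bound for gradient estimation holds in all dimensions. We proved the lower bound for policy search only in high dimension. Our guarantees are worst-case, we have not optimized the logarithms, and we make no claim about empirical performance.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
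- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- H. Kumar, D. Kalogerias, G. Pappas, A. Ribeiro. Zeroth-order deterministic policy gradient. arXiv:2006.07314, 2020.
- H. Mania, A. Guy, B. Recht. Simple random search provides a competitive approach to reinforcement learning. arXiv:1803.07055, 2018.
- A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. *ICML*, 2024.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
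- T. Salimans, J. Ho, X. Chen, S. Sidor, I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- Y. Tang, K. Choromanski, A. Kucukelbir. Variance reduction for evolution strategies via structured control variates. *AISTATS*, 2020.
- S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator. *COLT*, 2019.
- A. Vemula, W. Sun, J. A. Bagnell. Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. arXiv:1901.11503, 2019.
- A. Vemula, W. Sun, J. A. Bagnell. Exploration in action space. arXiv:2004.00500, 2020.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

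## Appendix A. Proof of Theorem 1

Fix a round with subspace $E$ of dimension $k\le k_0$. Put $w=P_E\nabla J(\theta)$. For $x\in E$, define

$$r_\ell(x)=F_{\omega_\ell}(\theta+x)-J(\theta)-\langle w,x\rangle,\qquad\text{so that}\qquad |r_\ell(x)|\le\omega_\ell+\tfrac L2\|x\|^2 .$$

For a state $(m,A)$ at level $\ell$, let $X\sim N(m,c_\ell A)$ and write

$$\bar r=\mathbb E\,r_\ell(X),\qquad \beta=\mathbb E\nabla r_\ell(X),\qquad \mu=\mathbb E\|X\|^2=\|m\|^2+c_\ell\operatorname{tr}A.$$

The mean of $\mathrm{Sample}(\ell,m,A)$ is $w+\beta$, so $\beta$ is its bias. Every Gaussian vector satisfies $\mathbb E\|X\|^4\le3\mu^2$. Hence

$$|\bar r|\le\omega_\ell+\tfrac12L\mu,\qquad \big(\mathbb E\,r_\ell(X)^2\big)^{1/2}\le\omega_\ell+L\mu. \tag{3}$$

The first lemma shows that little covariance is used up.

**Lemma 6.** *Throughout a round, $A$ is positive definite and nonincreasing in the semidefinite order, and $\operatorname{tr}(I-A)\le k/4$.*

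*Proof.* By the choice of $n$,

$$\frac{B^2\alpha_\ell^2\Gamma_\ell^2}{c_\ell}=\frac{196q^2LVk}{\gamma^2n^2}\le\frac{k}{4\Lambda n}\le\frac14 .$$

Suppose $0\prec A\preceq I$. Since $\|g\|\le\Gamma_\ell$, we have $Agg^\top A\preceq\Gamma_\ell^2A$ and $\|Ag\|\le\Gamma_\ell$. So $vv^\top/c_\ell\preceq A/4$, and the trace falls by at most $k/(4\Lambda n)$. There are fewer than $\Lambda n$ updates. ∎

Next we show that an update has no second-order term.

**Lemma 7.** *Fix $m,A,g$ at level $\ell$, and let primes denote values after the update. There is $\kappa\in[0,1]$, depending only on $B$, such that*

$$\mathbb E_\zeta\,\bar r'\ \ge\ \bar r+\alpha_\ell\langle\beta,Ag\rangle-e^{-q}(\omega_\ell+L\mu),\qquad \mathbb E_\zeta\,\mu'=\mu+2\kappa\alpha_\ell\langle m,Ag\rangle .$$

*Proof.* Let $Z\sim N(0,1)$ and $Y\sim N(0,c_\ell A')$ be independent. Since $c_\ell A'+vv^\top=c_\ell A$, the vector $X=m+Zv+Y$ has law $N(m,c_\ell A)$. By the definition of $\nu$,

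$$\mathbb E_\zeta\,\bar r'=\mathbb E\,r_\ell(X)+\tfrac1B\mathbb E[Z\,r_\ell(X)]-\tfrac1B\mathbb E\big[Z\mathbf 1\{|Z|>B\}\,r_\ell(X)\big].$$

The function $r_\ell$ is Lipschitz, so Gaussian integration by parts applies. It shows that the second term equals $\langle\beta,v\rangle/B=\alpha_\ell\langle\beta,Ag\rangle$. Since $B\ge2$,

$$\mathbb E\big[Z^2\mathbf 1\{|Z|>B\}\big]\le2(B+1/B)\varphi(B)\le B^2e^{-2q}.$$

Cauchy–Schwarz and (3) now bound the third term by $e^{-q}(\omega_\ell+L\mu)$.

The tilt is odd, so $\mathbb E\zeta^2=1$. Also $\mathbb E\zeta=\kappa/B$ with $\kappa=\mathbb E[Z^2\mathbf 1\{|Z|\le B\}]$. The second claim follows from $\mu'=\mu+2\zeta\langle m,v\rangle+(\zeta^2-1)\|v\|^2$. ∎

Let $b_\ell$ be the expectation of $\|\beta\|_A^2$ at the end of level $\ell$. Level $0$ consists of the initial state $(0,I)$.

**Lemma 8.** *We have $b_0\le\gamma$, and $b_\ell\le(1+1/\Lambda)b_{\ell-1}+11\gamma$ for $1\le\ell\le\Lambda$.*

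*Proof.* At level $0$, integration by parts gives $\beta=\mathbb E[X\,r_0(X)]/c_0$, and $L\mu=\omega_0$. By Bessel's inequality and (3),

$$\|\beta\|^2\le\frac{\mathbb E\,r_0(X)^2}{c_0}\le4Lk\omega_0=k2^{-\Lambda}\gamma\le\gamma .$$

Now fix $\ell\ge1$, drop this subscript, and condition on the start of the level. Let $\beta^-$ be the bias of the stored sampler. For the analysis, run all $n$ updates, with states indexed by $j=0,\dots,n$. The algorithm keeps a uniformly random state $j<n$.

*Mean of a step.* Let $\bar g_j$ be the conditional mean of the truncated vector $g$ at state $j$. By (1), the $L^q$ norm of $g$ before truncation is at most $(1+\sqrt2)\sqrt{qV/\omega}\le\Gamma/e$. Therefore

$$\bar g_j=\beta_j-\beta^-+\Delta_j,\qquad\|\Delta_j\|\le\Gamma^{1-q}(\Gamma/e)^q=\Gamma e^{-q}.$$

Since $\omega\ge\gamma/(8Lk_0)$, we have $2\Lambda\Gamma^2/\gamma\le784qk_0\Lambda LV/\gamma^2\le n^2$. As $ne^{-q}\le1/2$, this gives

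$$2\Lambda\|\Delta_j\|^2\le\gamma. \tag{4}$$

*Distance travelled.* Put $S=\alpha\sum_{j<n}\mathbb E\|\bar g_j\|_{A_j}^2$, $M_j=\mathbb E\mu_j$ and $M=\max_{j\le n}M_j$. Lemma 7, Cauchy–Schwarz and $A_j\preceq I$ give

$$\sqrt{M_{j+1}}\le\sqrt{M_j}+\alpha\big(\mathbb E\|\bar g_j\|_{A_j}^2\big)^{1/2}.$$

Thus $\sqrt M\le\sqrt{M_0}+\sqrt{n\alpha S}$. The mean was reset to zero, so $LM_0\le\omega$. Also $n\alpha=\omega/\gamma\le1/(4L)$. Hence

$$LM\le2\omega+S/2 .$$

*Total ascent.* Sum the first claim of Lemma 7 over $j<n$ and apply (3):

$$\alpha\sum_{j<n}\mathbb E\langle\beta_j,A_j\bar g_j\rangle\le\mathbb E\bar r_n-\bar r_0+\tfrac12(\omega+LM)\le3\omega+LM\le5\omega+S/2 .$$

Substitute the identity

$$2\langle\beta_j,A_j\bar g_j\rangle=\|\beta_j\|_{A_j}^2+\|\bar g_j\|_{A_j}^2-\|\beta^--\Delta_j\|_{A_j}^2 .$$

The terms in $S$ cancel. Dividing by $n\alpha/2$ leaves

$$\frac1n\sum_{j<n}\mathbb E\|\beta_j\|_{A_j}^2\le\frac1n\sum_{j<n}\mathbb E\|\beta^--\Delta_j\|_{A_j}^2+10\gamma .$$

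Finally, $A_j\preceq A^-\preceq I$. By Young's inequality and (4), each term on the right is at most $(1+1/\Lambda)\|\beta^-\|_{A^-}^2+\gamma$. Averaging over the start of the level proves the claim. ∎

*Proof of Theorem 1.* Lemma 8 gives $b_\Lambda\le e(1+11\Lambda)\gamma\le33\Lambda\gamma$. Since $P_{E^+}\preceq2A$, the expected squared bias in step 4 is at most $66\Lambda\gamma$. The variance of the average is at most $2V/(\omega_\Lambda n)\le\gamma$. So a round estimates $P_{E^+}\nabla J(\theta)$ with mean squared error at most $67\Lambda\gamma$.

By Lemma 6, fewer than $k/2$ eigenvalues of $A$ are below $1/2$. Hence there are at most $\Lambda$ rounds. Their subspaces $E^+$ form an orthogonal decomposition of $E_0$, so the total error is at most $67\Lambda^2\gamma=\epsilon$.

There are at most $\Lambda(2\Lambda+1)n$ oracle calls, and both $\Lambda$ and $q$ are $O(\log(2+k_0+LV/\epsilon^2))$. ∎

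## Appendix B. Proof of Theorem 4

We use the performance difference identity (Kakade and Langford, 2002). For any rule for choosing actions and any $\theta'$,

$$\mathbb E R-J(\theta')=\sum_{t=0}^{H-1}\mathbb E\big[Q^t_{\theta'}(s_t,a_t)-Q^t_{\theta'}(s_t,\pi(\theta',s_t))\big], \tag{5}$$

where expectations are taken under that rule.

**Lemma 9.** *Estimator (2) is a surrogate oracle with $V=UK^2p^2H^2$.*

*Proof.* Apply (5) to the noisy policy with $\theta'=\theta$. The noise $\xi_t$ is centered and independent of $s_t$. By $U$-smoothness, each summand has magnitude at most $Up\delta^2/2$. So $|F_\omega-J|\le\omega/2$.

Put $h_t=(\pi(\theta',s_t)-\pi(\theta,s_t))/\delta$. The likelihood ratio of a noisy trajectory under $\theta'$ relative to $\theta$ is $\exp\sum_t(\langle\xi_t,h_t\rangle-\|h_t\|^2/2)$. Since $\|h_t\|\le K\|\theta'-\theta\|/\delta$, dominated convergence shows that $F_\omega$ is differentiable with gradient $\mathbb EG_\omega$.

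For the moments, realize the $\xi_t$ as unit-time increments of a Brownian motion. Then $\sum_t\Psi_t\xi_t$ is the value at time $H$ of a stochastic integral $Y$ whose integrand has squared Frobenius norm at most $pK^2$. By Itô's formula and Hölder's inequality, $y(t)=\mathbb E\|Y_t\|^q$ satisfies

$$y'\le\tfrac12q(q-1)pK^2y^{1-2/q}.$$

So $y(H)^{2/q}\le qpHK^2$. Using $R\le1$ and dividing by $\delta^2$ gives the moment bound in (1). It also bounds $\nabla F_\omega$, so $F_\omega$ is Lipschitz. ∎

The next lemma is an instance of Maurey's sampling argument.

**Lemma 10.** *The subspace in Algorithm 2 satisfies $\mathbb E\|\nabla J(\theta)-P_{E_0}\nabla J(\theta)\|^2\le\epsilon/2$.*

*Proof.* A $U$-smooth function from $\mathbb R^p$ to $[0,1]$ is $\sqrt{2U}$-Lipschitz. Apply (5) to the policy $\pi(\theta,\cdot)$ with $\theta'=\theta+hv$, divide by $h$, and let $h\to0$. This gives

$$|\langle\nabla J(\theta),v\rangle|\le\sqrt{2U}\sum_t\mathbb E\|\Psi_t^\top v\|\le H\sqrt{2U\,v^\top\Sigma v},$$

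where $\Sigma=\mathbb E\Psi_t\Psi_t^\top$ with $t$ uniform. So $\nabla J(\theta)$ is orthogonal to $\ker\Sigma$ and equals $\Sigma y$ for some $y$. Taking $v=y$ gives $y^\top\Sigma y\le2UH^2$.

Each recorded Jacobian yields a vector $\Psi\Psi^\top y\in E_0$ with mean $\nabla J(\theta)$ and second moment at most $2UK^2H^2$. The average of these $n_0$ independent vectors lies in $E_0$ and has mean squared error at most $\epsilon/2$. ∎

*Proof of Theorem 4.* Our range of $\epsilon$ gives $k_0\le pn_0\le5LV/\epsilon^2$. By Theorem 1 and Lemmas 9 and 10, Algorithm 2 has mean squared error at most $\epsilon$ and uses $\tilde O(LV/\epsilon^2)$ episodes. Since $L^2D^2=\min\{L^2d^2,LV\}$, the upper bound in Theorem 2 completes the claim for gradient estimation.

For policy search, run the estimator with accuracy $\epsilon/576$. It is then within $\sqrt\epsilon/12$ of the gradient with probability at least $3/4$. Repeat it $O(\log(2L/\epsilon))$ times, and select an estimate $\hat g$ that is within $\sqrt\epsilon/6$ of more than half of the estimates. Except with probability $\epsilon/(36L)$, one exists and has error at most $\sqrt\epsilon/4$.

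If $\|\hat g\|\le\frac34\sqrt\epsilon$, stop and return $\theta$. Otherwise move to $\theta-\hat g/L$. When the estimate is accurate, this lowers $J$ by at least

$$\frac1L\Big(\frac{\|\hat g\|^2}2-\frac{\sqrt\epsilon\,\|\hat g\|}4\Big)\ge\frac{3\epsilon}{32L}.$$

Since $J\in[0,1]$, at most $12L/\epsilon$ estimates are needed. A union bound completes the proof. ∎

## Appendix C. Proofs of Theorems 2, 3 and 5(a)

In Appendices C and D, $C$ denotes an absolute constant that may change between occurrences. Let $\sigma(y)=y/\sqrt{1+\|y\|^2}$. Direct differentiation gives $\|\sigma\|\le1$, $\|D\sigma\|\le1$ and $\|D^2\sigma\|\le3$.

**Lemma 11.** *Let $u$ be uniform on $\{\pm k^{-1/2}\}^k$. In round $i$, earlier observations and randomness independent of $u$ determine a vector $b_i$ and a $1$-Lipschitz function $\phi_i:\mathbb R\to[\frac14,\frac34]$. The learner observes a Bernoulli variable with mean $\phi_i(\langle u,b_i\rangle)$. Then the transcript $Z$ satisfies*

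$$I(u;Z)\le\frac{11}k\sum_i\mathbb E\|b_i\|^2 .$$

*If some estimate $\hat u(Z)$ has $\mathbb E\|\hat u-u\|^2\le1/16$, then $\sum_i\mathbb E\|b_i\|^2\ge k^2/30$.*

*Proof.* Let $P_u$ be the law of $Z$ given $u$, and let $u^l$ be $u$ with coordinate $l$ flipped. Independence of the coordinates and convexity of KL give

$$I(u;Z)\le\sum_lI(u_l;Z\mid u_{-l})\le\tfrac12\sum_l\mathbb E\,\mathrm{KL}(P_u\|P_{u^l}).$$

The flip changes the mean in round $i$ by at most $2|b_{i,l}|/\sqrt k$. For means in $[\frac14,\frac34]$, the Bernoulli divergence is at most $16/3$ times the squared difference. The chain rule proves the first claim.

Each wrong sign in $\hat u$ contributes at least $1/k$ to the squared error. So the expected fraction of wrong signs is at most $1/16$. Coordinatewise Fano gives $I(u;Z)\ge k(\log2-h(1/16))\ge0.4k$, where $h$ is binary entropy. ∎

**Lemma 12.** *Suppose $UK^2\le L\le UK^2H^2$. There is an integer $k$ with $D/4\le k\le d$ such that every $L$-smooth $f:\mathbb R^k\to[\frac14,\frac34]$ is the objective of an instance satisfying Assumptions 1–3. The policy is linear, the transitions are deterministic, and neither depends on $f$. An episode reveals only one Bernoulli variable with mean $f(x)$, at a point $x$ chosen by the learner.*

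*Proof.* Let $r=\lceil\sqrt{L/(UK^2)}\rceil\le H$ and $k=\min\{d,p\lfloor H/r\rfloor\}\ge D/4$. Split the first $k$ coordinates of $\theta$ into at most $\lfloor H/r\rfloor$ blocks of size at most $p$. The policy outputs $K$ times each block, padded with zeros, for $r$ consecutive steps. It outputs zero at any remaining steps.

The state records the time and the past actions. Form $x$ by averaging the $r$ actions of each block and dividing by $K$. All costs are zero except the last, which is Bernoulli with mean $f(x)$.

Then $J(\theta)=f(\theta_{1:k})$. One action enters $x$ through a linear map of norm at most $1/(Kr)$. So $Q^t_\theta(s,\cdot)$ is smooth with constant $L/(Kr)^2\le U$. ∎

*Proof of Theorem 5(a).* Put $\kappa=4\sqrt\epsilon$ and $\rho=3\kappa/L$, and define

$$f_u(y)=\tfrac12+\ell_u(y),\qquad \ell_u(y)=\kappa\rho\,\langle u,\sigma(y/\rho)\rangle. \tag{6}$$

This function is $L$-smooth and $\kappa$-Lipschitz, with $\nabla f_u(0)=\kappa u$. Also $|\ell_u|\le\kappa\rho=48\epsilon/L\le1/4$. Embed it by Lemma 12. A gradient estimate at $0$, divided by $\kappa$, estimates $u$ with mean squared error at most $1/16$. Lemma 11 applies with $\|b_i\|\le48\epsilon/L$ and gives $\Omega(L^2k^2/\epsilon^2)$ episodes. ∎

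*Proof of Theorem 2.* For the upper bound, run the policy $\theta+\delta v$ with $v$ uniform on the unit sphere, and form $dRv/\delta$. Its mean is the average of $\nabla J$ over the ball of radius $\delta$ about $\theta$ (Flaxman et al., 2005). So its bias is at most $L\delta$, and its second moment is at most $d^2/\delta^2$. Take $\delta^2=\epsilon/(2L^2)$ and average $\lceil4L^2d^2/\epsilon^2\rceil$ samples.

For the lower bound, take (6) with $k=d$ and $\kappa=8\sqrt\epsilon$. Let $\pi(\theta,s)=f_u(\theta)e_1$. Only the first step has a cost. It is Bernoulli with mean $\phi(\langle a_0,e_1\rangle)$, where $\phi:\mathbb R\to[0,1]$ is $1$-smooth and equals $\frac14+\frac a2$ for $a\in[\frac14,\frac34]$. Then $J=\frac14+f_u/2$ and Assumptions 1–3 hold. A black-box learner sees only Bernoulli samples of $J$, so Lemma 11 applies with $\|b_i\|=O(\epsilon)$. ∎

*Proof of Theorem 3.* For $H<68$, the claim follows from Theorem 5(a). Assume $H\ge68$.

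Let $\pi(\theta,s)=\theta_{1:p}$, and let the state record the past actions. Take $\ell_u$ from (6) with $k=p$. Set

$$\lambda^2=32\log H,\qquad y=\frac1H\sum_ta_t,\qquad v=\frac\lambda H(a_t-y)_{t<H}\in\mathbb R^{pH}.$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. The only cost is the last one, which is Bernoulli with mean

$$\frac12+\ell_u(y)\,\phi\Big(\frac{\|v\|^2}{\|y\|^2+s_0^2}\Big),$$

for a number $s_0>0$ chosen below. Every policy in the class has $v=0$, so $J(\theta)=f_u(\theta_{1:p})$.

*Smoothness of $Q$.* Let $z=(\|y\|^2+s_0^2)^{1/2}$. The factor $\phi$ is supported on $\|v\|\le z$. Its first and second derivatives in $(y,v)$ are therefore bounded by $C/z$ and $C/z^2$. Since $|\ell_u(y)|\le\kappa z$, the mean has Hessian norm at most $1+C\kappa/s_0$. One action enters $(y,v)$ through a linear map of squared norm at most $2\lambda^2/H^2\le1/2$. Choosing $s_0=4C\kappa\lambda^2/H^2$ makes every $Q^t_\theta(s,\cdot)$ $1$-smooth.

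*Information per episode.* Consider estimation at $\theta=0$, so that $a_t=\pm\xi_t$. Let $W=\sum_t\|\xi_t\|^2$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) states that $\Pr(\|\sum_t\pm\xi_t\|>r)\le2e^{-r^2/(2W)}$. So, except with probability $2H^{-4}$,

$$H^2\|y\|^2\le8W\log H .$$

On this event, since $8\log H\le H/2$,

$$\|v\|^2=\frac{\lambda^2}{H^2}\big(W-H\|y\|^2\big)\ge\frac{\lambda^2W}{2H^2}\ge2\|y\|^2 .$$

The factor $\phi$ then vanishes unless $\|y\|<s_0$. The mean cost has the form $\frac12+\langle u,b\rangle$, with $\|b\|\le\kappa s_0$ on this event and $\|b\|\le\kappa\rho$ always. Hence $\mathbb E\|b\|^2\le C\epsilon^2\log^2H/H^4$, and Lemma 11 completes the proof. ∎

## Appendix D. Proof of Theorem 5(b)

We build a function of $(x,y)\in\mathbb R^k\times\mathbb R^k$, where $k$ is half the dimension in Lemma 12, rounded down. Let $v_1,\dots,v_T$ be a uniformly random orthonormal system. Independently, let $u_1,\dots,u_T$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. Write

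$$z_j=\langle v_j,x\rangle,\qquad\tau_j=\langle u_j,\sigma(y)\rangle .$$

Fix four smooth nondecreasing functions, each with compactly supported derivative:

- $\vartheta=0$ on $(-\infty,2]$ and $\vartheta=\pi/2$ on $[3,\infty)$. Put $\psi=\sin^2\vartheta$.
- $\Phi=0$ on $(-\infty,1]$ and $\Phi'\ge1$ on $[2,3]$.
- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$.
- $\Upsilon\ge0$ and $\Upsilon'\ge3$ on $[-1,2]$.

Define

$$P_j=(1-\psi(z_j))\prod_{i<j}\psi(z_i),\qquad h_j=40\tau_j+\chi(\tau_j)\Upsilon(z_j),$$

$$g(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-C_1\sum_{j=1}^T\Phi(z_j)-\sum_{j=1}^TP_jh_j .$$

The weights $P_j$ select the first unfinished stage. Its direction $v_j$ stays hidden until $y$ is correlated with $u_j$.

**Lemma 13.** *For a suitable absolute constant $C_1$, the function $g$ is $C$-smooth, $g(0)=0$, and $g\ge\frac12\|x\|^2-CT$. Moreover $\|\nabla g\|\ge1$ whenever $z_T<3$.*

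*Proof.* Differentiate along a unit-speed line, so that $\sum_i\dot z_i^2\le1$. Put $\vartheta_i=\vartheta(z_i)$ and $\Xi=\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i)$. Let $\Xi^i$ and $\Xi^{il}$ be obtained by rotating the indicated factors through a right angle. These vectors and $\Xi$ are orthonormal, and

$$\dot\Xi=\sum_i\dot\vartheta_i\Xi^i,\qquad \ddot\Xi=\sum_i\ddot\vartheta_i\Xi^i-\sum_i\dot\vartheta_i^2\,\Xi+2\sum_{i<l}\dot\vartheta_i\dot\vartheta_l\Xi^{il}.$$

Since $|\dot\vartheta_i|\le C|\dot z_i|$ and $|\ddot\vartheta_i|\le C\dot z_i^2$, both derivatives have norm at most $C$.

The $P_j$ are sums of squared coordinates of $\Xi$ over disjoint sets. Hence $\sum_jP_j\le1$ and $\sum_j(|\dot P_j|+|\ddot P_j|)\le C$. Each $h_j$ is bounded together with its first two derivatives. So $\sum_jP_jh_j$ and its first two derivatives are bounded by an absolute constant $C_0$. Take $C_1=C_0+4$. The first three claims follow.

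For the last claim, let $j$ be the first index with $z_j<3$. If $z_j>2$, then $\langle\nabla_xg,v_j\rangle\le3-C_1+C_0=-1$.

Otherwise $P_j=1$ and all other $P_i$ vanish. These are extreme values, so all $\nabla P_i$ vanish too. Therefore

$$\langle\nabla_xg,v_j\rangle\le z_j-\chi(\tau_j)\Upsilon'(z_j),\qquad \nabla_yg=y-\lambda\,D\sigma(y)u_j\quad\text{for some }\lambda\ge40 .$$

The first expression is at most $-1$ if $z_j\le-1$ or $\tau_j\ge3/4$. It remains to treat $\tau_j<3/4$. With $s=\sqrt{1+\|y\|^2}$, the matrix $D\sigma(y)$ has eigenvalue $s^{-3}$ along $y$ and $s^{-1}$ on $y^\perp$.

- If $\|y\|\le2$, then $\|\nabla_yg\|\ge40\cdot5^{-3/2}-2>1$.
- If $\|y\|>2$ and $\tau_j\le0$, the component of $\nabla_yg$ along $y$ exceeds $2$.
- If $\|y\|>2$ and $0<\tau_j<3/4$, the cosine between $u_j$ and $y$ lies in $(0,0.84)$. So the component of $\nabla_yg$ in $y^\perp$ has norm at least $\lambda/(2s)$. If $\lambda/(2s)<1$, the component along $y$ is at least $2-2/s^2>1$. ∎

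*Proof of Theorem 5(b).* For $1\le j\le T$, define

$$g^{(j)}=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_{i<j}\big(C_1\Phi(z_i)+P_ih_i\big)-40\tau_j\prod_{i<j}\psi(z_i).$$

This function depends only on $v_1,\dots,v_{j-1}$ and $u_1,\dots,u_j$. It equals $g$ wherever $\tau_j\le1/2$ and $z_i\le1$ for all $i\ge j$.

*Bounding and scaling.* Let $\mathrm{cap}$ be smooth with derivative in $[0,1]$, equal to the identity on $(-\infty,1]$, and constant on $[2,\infty)$. Put $\bar g=T\,\mathrm{cap}(g/T)$, and define $\bar g^{(j)}$ likewise.

Where $g\le2T$, smoothness gives $\|\nabla g\|^2\le C(g-\inf g)\le CT$. So for some absolute $C_2$, the function $\bar g$ is $C_2$-smooth and $|\bar g|,|\bar g^{(j)}|\le C_2T$. For some absolute $C_3$, all these functions equal the same positive constant when $\|x\|^2>C_3T$. Set

$$\eta=\frac{4C_2\epsilon}L,\qquad\rho=\frac\eta{2\sqrt\epsilon},\qquad T=\Big\lfloor\frac1{4C_2\eta}\Big\rfloor,\qquad f=\frac12+\eta\,\bar g(\cdot/\rho).$$

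Then $f$ is $L$-smooth with values in $[\frac14,\frac34]$, and $T=\Theta(L/\epsilon)$. Embed $f$ by Lemma 12 and start from $\theta_1=0$. In the unscaled coordinates, a successful output has $g\le0$ and $\|\nabla g\|\le1/2$. By Lemma 13, it satisfies

$$\|x\|^2\le C_3T\quad\text{and}\quad z_T\ge3. \tag{7}$$

Let $n_1=\lfloor c_1k^2/\eta^2\rfloor$ for a small absolute $c_1$. Suppose the algorithm makes at most $n_1T/2$ queries, counting its output as the last one. With a large enough constant in the dimension hypothesis, $k$ is large, $k\ge2T$, and

$$n_1\le e^{k/16},\qquad n_1T^2e^{-k/(4C_3T)}\le\tfrac1{10}. \tag{8}$$

*A simulated oracle.* Keep a counter $j$, initially $1$. On each query, increase $j$ as long as $\tau_j>1/2$, and stop if $j$ exceeds $T$. Otherwise answer using $\bar g^{(j)}$ in place of $\bar g$.

Call a query *bad* if $\|x\|^2\le C_3T$ and $z_i>1$ for some $i\ge j$, where $j$ is the updated counter. The real and simulated runs can be coupled to agree until a bad query occurs or the counter exceeds $T$. By (7), success requires one of these two events.

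*Bad queries are rare.* The event that a given query has counter $j$, and the query itself on that event, are determined by $v_1,\dots,v_{j-1}$, the $u_i$, and independent randomness. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $k/2$. For $\|x\|^2\le C_3T$, the spherical cap bound gives $\Pr(z_i>1)\le e^{-k/(4C_3T)}$. By (8), a bad query occurs with probability at most $1/10$.

*Most stages are long.* Stage $j$ begins with the query at which the counter reaches $j$. Call it *short* if it begins and one of its first $n_1$ queries has $\tau_j>1/2$.

Condition on all the $v_i$, on $u_1,\dots,u_{j-1}$, and on the history when stage $j$ begins. Then $u_j$ is still uniform. Consider $n_1$ queries that are all answered using $\bar g^{(j)}$, repeating the last query if the algorithm halts. This run agrees with the simulation until the stage ends.

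Lemma 11 applies to this run with $\|b_i\|\le40\eta$. For small $c_1$, its transcript has mutual information at most $k/400$ with $u_j$. If the transcript were independent of $u_j$, Hoeffding's inequality and (8) would bound the probability of some $\tau_j>1/2$ by $n_1e^{-k/8}\le e^{-k/16}$. Data processing for this event gives

$$\Pr(\text{stage }j\text{ is short})\le\frac{k/400+\log2}{k/16}\le\frac1{10}.$$

For the counter to exceed $T$ within $n_1T/2$ queries, at least $T/2$ stages must be short. By Markov's inequality, this has probability at most $1/5$.

The success probability, averaged over instances, is therefore at most $3/10$. Any algorithm that succeeds with probability $2/3$ on every instance needs $\Omega(n_1T)=\Omega(L^3D^2/\epsilon^3)$ episodes. ∎
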